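# The Minimax Regret of Online Prediction with an Unknown Loss Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of arbitrary sequences with $N$ possible outputs, when the loss is an inner product between bounded feature maps that the learner does not know. This is the problem of experts in a hidden Hilbert space, raised by Hazan, Koren, Livni and Mansour. We determine its minimax regret up to universal constants, for every $N$ and every horizon $T$. There are three regimes, and we find the leading constant in each: the regret is equivalent to $\pi\sqrt{2T\log N}/\log\log N$, then to $\log N$, then to $\pi T/\log T$. Our algorithms never compute the embedding, which appears only in their analysis. We also identify the normed spaces in which a hidden embedding permits sublinear regret independent of $N$.

## 1 Introduction

In prediction with expert advice (Cesa-Bianchi and Lugosi, 2006), a learner faces an environment for $T$ rounds. At round $t$, the learner chooses a distribution $p_t$ on a set $\mathcal Z$ of $N$ outputs. The environment then reveals a loss function $\ell_t:\mathcal Z\to[-1,1]$, and the learner pays $\ell_t(p_t):=\mathbb E_{z\sim p_t}[\ell_t(z)]$. Performance is measured by the regret

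$$R_T=\sum_{t=1}^T\ell_t(p_t)-\min_{z\in\mathcal Z}\sum_{t=1}^T\ell_t(z).$$

The exponentially weighted average forecaster (EWA) guarantees $R_T\le\sqrt{2T\log N}$. When $\mathcal Z$ is a large set of rankings, graphs or sequences, one would like to do better by using the structure of the loss.

A general form of structure is the *Implicit Loss Embedding (ILE)* of Ciliberto et al. (2020). It asks that $\ell_t(z)=\langle\psi(z),\varphi_t\rangle_{\mathcal H}$ for bounded vectors of a Hilbert space $\mathcal H$. Boudart et al. (2024) brought it to online learning. Their first algorithm minimises a weighted sum of past losses, with weights that do not depend on the losses. Such a rule acts linearly on the features, so it can be analysed in $\mathcal H$ and run without knowing $\mathcal H$. Their bounds are sublinear when the features, or their conditional means, are well explained by a function of a context.

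We apply this idea to a different problem, in which nothing is assumed beyond the existence of the embedding. Hazan et al. (2016) introduced it as the dimension-free version of their low-rank experts problem, and proposed to study it for general pairs of dual norms as well. The regret is $O(\sqrt T)$ if the embedding is known, and also if the losses are i.i.d. Their Open Problem 2 asks whether this rate persists for an unknown embedding and arbitrary losses. To our knowledge, no published bound in this setting improves on EWA, and the minimax rate is not known.

The closest works use other measures of structure. For losses of rank $d$, Hazan et al. (2016) obtain $O(d\sqrt T)$ and Koren and Livni (2017) obtain $\tilde O(\sqrt{dT})$. Cohen and Mannor (2017) give a bound that is polynomial in a sup-norm covering number of the experts. Under an ILE, the rank and the covering number can both reach $\min(N,T)$. Foster et al. (2017) treat the Hilbertian assumption in a supervised variant, through decoupling constants that grow with $\log N$, and note that their bounds do not immediately transfer to the present game.

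**Contributions.** We determine the minimax regret $V(T,N)$ when the feature maps take values in the unit ball. Writing $K=\log N$, our main result (Theorem 4) is

$$V(T,N)\asymp\min\left\{\frac{T}{\log(eT)},\;K+\frac{\sqrt{TK}}{\log(e+K)}\right\}.$$

Moreover, as $T,N\to\infty$,

$$V(T,N)\sim\begin{cases}\pi\sqrt{2TK}/\log K&\text{if }K\ll T/\log^2T,\\ K&\text{if }T/\log^2T\ll K\ll T/\log T,\\ \pi T/\log T&\text{if }K\gg T/\log T.\end{cases}$$

Here $\asymp$ hides universal constants, and $a\ll b$ means $a/b\to0$. Over long horizons, a hidden embedding therefore divides the regret bound of EWA by asymptotically $\frac1\pi\log\log N$, and no algorithm gains more.

In particular, the rate $\sqrt T$ is out of reach. That fact alone can be obtained by rescaling an adversary of Cohen and Mannor (2017). The substance of our work lies in the upper bounds and in their tightness.

Our first algorithm, *HALO*, solves one weighted minimisation per round and attains the third rate for every $N$ (Theorem 1). It uses harmonic weights and the discrete Hilbert transform, as Fishelson and Mohri (2026) do for calibration. The ILE viewpoint lets us run this scheme in a space that we cannot observe.

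Our second algorithm, *PRALINE*, attains the first two rates (Theorem 2). It rests on our main technical result (Lemma 3): one can construct online $N^{o(1)}$ sequences, one of which follows the loss of the best output with root mean square error about $\pi/\log\log N$.

Finally, we treat general norms (Theorem 5). Sublinear regret independent of $N$ is possible if and only if the space is super-reflexive.

**Paper outline.** Section 2 presents the setting. Sections 3 and 4 describe the two algorithms and their guarantees. Section 5 gives the lower bounds and the minimax regret, and Section 6 covers other norms. All proofs are in the appendix.

## 2 Problem Setting and Background

We write $[m]=\{1,\dots,m\}$ and $H_m=\sum_{k=1}^m1/k$. Logarithms are natural, $N\ge2$, and $K=\log N$.

**Online Learning Framework.** The game is played with full information, and the learner knows $T$ and $\mathcal Z$. In structured prediction, $\ell_t=\Delta(\cdot,y_t)$ for a loss $\Delta$ and a label $y_t$.

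> **Framework 1: Prediction with an unknown embedding**
>
> For $t=1,\dots,T$:
> 1. Choose a distribution $p_t$ on $\mathcal Z$, as a function of $\ell_1,\dots,\ell_{t-1}$.
> 2. Observe $\ell_t$ and pay $\ell_t(p_t)$.

The only constraint on the environment concerns the complete matrix $L=(\ell_t(z))_{z,t}$.

**Definition 1 (Max-Norm).** The max-norm of $L$ is

$$\|L\|_{\max}=\inf\ \max_z\|\psi(z)\|_{\mathcal H}\,\max_t\|\varphi_t\|_{\mathcal H},$$

where the infimum runs over Hilbert spaces $\mathcal H$ and factorisations $\ell_t(z)=\langle\psi(z),\varphi_t\rangle_{\mathcal H}$.

This is a norm, also called $\gamma_2$, and the infimum is attained in finite dimension. It is the best ILE constant of the observed losses. We study

$$V(T,N)=\inf_{\text{learner}}\ \sup_{\|L\|_{\max}\le1}R_T.$$

A constraint $\|L\|_{\max}\le c$ simply multiplies this value by $c$. Since outputs can be duplicated, $V$ is nondecreasing in $N$. Whenever $\|L\|_{\max}\le1$, we fix for the analysis a factorisation with all vectors in the unit ball.

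**Standard Approach.** A learner who knows $\psi$ can run gradient descent on the convex hull of $\psi(\mathcal Z)$. This requires the distances between the points $\psi(z)$. Past losses do not reveal them: two outputs that have always had equal losses may be far apart in $\mathcal H$.

**Limitations of previous works.** The comparison inequality of Boudart et al. (2024) bounds the regret by the error made in predicting $\varphi_t$. For arbitrary sequences, this error is linear in $T$. Assos et al. (2023) design learners that only call a minimisation oracle, with bounds in terms of combinatorial dimensions of a binary class. These bounds do not describe the joint effect of $N$ and of the max-norm.

## 3 An Algorithm for Arbitrarily Many Outputs

### 3.1 Introducing *HALO*

Fix a window $n\ge2$. Define an odd sequence $h$ on $\mathbb Z$ and its mass $W$ by

$$h(0)=0,\qquad h(k)=-h(-k)=\Big(\frac1k-\frac1n\Big)_+\quad(k\ge1),\qquad W=\sum_{k\ge1}h(k)=H_n-1.$$

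The weights serve twice, to compute a leader and to choose how old a leader to play. For $\tau\le1$, let $\hat z_\tau$ be an arbitrary fixed output.

> **Algorithm 1: *HALO – Harmonic Averaging of Leaders Online***
>
> For $t=1,\dots,T$:
> 1. Compute $\hat z_t\in\arg\min_{z\in\mathcal Z}\sum_{s=1}^{t-1}h(t-s)\,\ell_s(z)$.
> 2. Let $p_t$ select $\hat z_{t-k}$ with probability $h(k)/W$, for $1\le k<n$.
> 3. Observe $\ell_t$.

For the analysis, we define $\hat z_\tau$ for $T<\tau\le T+n$ by the same rule, summing over $s\le T$.

### 3.2 Regret Bound of *HALO*

We first move the problem to the feature space. Write $(h*u)_t=\sum_\tau h(t-\tau)u_\tau$.

**Lemma 1 (Comparison Inequality).** *Assume $\|L\|_{\max}\le1$. Let $u_\tau=\psi(\hat z_\tau)$ for $1-n\le\tau\le T+n$, and $u_\tau=0$ otherwise. Then*

$$R_T\le\frac1W\sum_{t=1}^T\|(h*u)_t\|.$$

The right-hand side compares a past average of $u$ with a future average. This difference is small on average for every bounded sequence, by a form of Hilbert's inequality.

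**Lemma 2 (Hilbert's Inequality).** *Every finitely supported sequence $u$ in $\mathcal H$ satisfies*

$$\sum_{t\in\mathbb Z}\|(h*u)_t\|^2\le\pi^2\sum_{\tau\in\mathbb Z}\|u_\tau\|^2.$$

**Theorem 1 (Regret Bound of *HALO*).** *If $\|L\|_{\max}\le1$, then for every $N$, $T$ and $n\ge2$,*

$$R_T\le\frac{\pi(T+n)}{H_n-1}.$$

*With $n=\lceil T/\log T\rceil$, this is $(\pi+o(1))\,T/\log T$.*

The proofs are in Appendix A.

**Computation time.** Each round needs one minimisation of a nonnegative combination of past losses. It may be approximate. If the losses are nonnegative and each leader is optimal up to a factor $\alpha$, the same proof bounds $\sum_t\ell_t(p_t)-\alpha\min_z\sum_t\ell_t(z)$ by the same quantity.

## 4 Finite Output Spaces

Theorem 1 improves on EWA only when $K$ is at least of order $T/\log^2T$. We now show that the embedding helps at every horizon.

### 4.1 Regret Bound

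**Theorem 2 (Regret Bound of *PRALINE*).** *The following hold as $N\to\infty$, uniformly over $T\ge K$ and $\|L\|_{\max}\le1$.*

*(i) Algorithm 2 satisfies*

$$R_T\le2K+(\pi+o(1))\frac{\sqrt{2TK}}{\log K}.$$

*(ii) For each fixed $\varepsilon\in(0,1]$, its pruned version satisfies*

$$R_T\le(1+2\varepsilon)K+O_\varepsilon\Big(\frac{\sqrt{TK}}{\log K}+\frac{T}{\log^2K}+\sqrt{T\log T}\Big).$$

The proof is in Appendix B.

### 4.2 Algorithm Design

Subtracting a common offset from all losses of a round does not change the regret. If the offsets stay close to the losses of the best output, a second-order algorithm has small regret. We therefore build a short list of offset sequences, one of which is good.

Split $[T]$ into consecutive blocks $I_1,\dots,I_M$ of length at most $B=\lceil T/M\rceil$. The weights $h$ now act on block indices. For $1-n\le b\le M+n$, define the pseudometric

$$d_b(z,z')^2=\sum_{c\in[M],\,c<b}\ \sum_{t\in I_c}\frac{h(b-c)}{BW}\big(\ell_t(z)-\ell_t(z')\big)^2.$$

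Let $S_b\subset\mathcal Z$ be a maximal set with pairwise $d_b$-distances greater than $\delta$, built greedily in a fixed order. It depends only on the blocks before $b$, and it is a singleton for $b\le1$. We will show that $|S_b|\le m:=\lfloor\exp(C_0/\delta^2)\rfloor$ for a universal constant $C_0$. List $S_b$ with exactly $m$ entries, allowing repetitions.

An *advice* is a word $a\in\mathcal A=[m]^M$. For $b\in[M]$, it designates the $a_b$-th entry $j_b$ of $S_b$. For $b\le0$, let $j_b$ be the only element of $S_b$. The offset of advice $a$ at a round $t\in I_c$ is

$$o_t^a=\frac1W\sum_{b<c}h(c-b)\,\ell_t(j_b).$$

It is computed from observed losses only.

**Lemma 3 (Implicit Cover).** *Let $2\le n\le M\le T$, $\delta\in(0,1]$ and $\|L\|_{\max}\le1$. Then $|S_b|\le m$ for all $b$. Moreover, for every $z\in\mathcal Z$ there is $a\in\mathcal A$ such that*

$$\sum_{t=1}^T\big(\ell_t(z)-o_t^a\big)^2\le Q:=\Big(\frac\pi W+\delta\Big)^2(T+M)\Big(1+\frac{2n}M\Big).$$

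This is a sequential cover in the sense of Rakhlin et al. (2010), obtained without knowing the class. Enumerating advice words follows Ben-David et al. (2009). For each word, we run the Prod algorithm of Cesa-Bianchi et al. (2007) on the recentred losses.

> **Algorithm 2: *PRALINE – Prod Recentred by Averaged Losses In NEts***
>
> Set $\beta=2$, $1/\eta=\beta+\sqrt{Q/(2K)}$, and $w_1^a(z)=1$ for all $a$ and $z$.
>
> For $t=1,\dots,T$:
> 1. For each $a$, let $p_t^a$ be proportional to $w_t^a$.
> 2. Play the mixture of the $p_t^a$ given by EWA on $\mathcal A$.
> 3. Observe $\ell_t$ and set $r_t^a(z)=\min\{\ell_t(z)-o_t^a,\ \beta\}$.
> 4. Update $w_{t+1}^a(z)=w_t^a(z)\,(1-\eta\,r_t^a(z))$.

We use the parameters

$$M=\lceil K/\log^7K\rceil,\qquad n=\lceil K/\log^8K\rceil,\qquad\delta=1/\log^2K.\tag{1}$$

**Pruning.** The term $2K$ arises because two losses can differ by $2$. Under an ILE, differences noticeably larger than $1$ can be removed in a bounded number of steps.

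**Lemma 4 (Few Large Gaps).** *Let $\|L\|_{\max}\le1$ and $\varepsilon\in(0,1]$. Suppose that rounds $t_1,\dots,t_q$ and outputs $z_1,\dots,z_q$ satisfy $\ell_{t_j}(z_j)-\ell_{t_j}(z_k)\ge1+\varepsilon/2$ for all $j<k$. Then $q\le16/\varepsilon^2$.*

The pruned version uses $\beta=1+2\varepsilon$. Each advice also contains a list of at most $16/\varepsilon^2$ pairs $(t,\theta)$, with $t\in[T]$ and $\theta\in\frac\varepsilon2\mathbb Z\cap[-1,2]$. At the end of a listed round $t$, the corresponding copy of Prod sets to zero the weight of every output with $\ell_t(z)>\theta$. A copy whose weights have all vanished plays an arbitrary output.

**Computational complexity.** With the parameters (1), $|\mathcal A|=N^{o(1)}$. Algorithm 2 thus takes amortised time $N^{1+o(1)}$ per round, against $O(N)$ for EWA. The $o(1)$ terms decay very slowly, so its purpose is to identify the minimax regret rather than to be used in practice.

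## 5 Lower Bounds and Minimax Regret

Our two adversaries eliminate outputs progressively. The first is a sparse version of the halving adversary of Cohen and Mannor (2017). The second follows the branching construction of Gofer et al. (2013). Their max-norm is governed by that of the triangular matrix, whose logarithmic growth is classical (Kwapień and Pełczyński, 1970; Mathias, 1993).

**Theorem 3 (Lower Bounds).** *As $N\to\infty$, uniformly over $T\ge K$,*

$$V(T,N)\ge(1-o(1))\Big(\frac1K+\frac{\log K}{\pi T}\Big)^{-1}\qquad\text{and}\qquad V(T,N)\ge c\,\frac{\sqrt{TK}}{\log K},$$

*where $c>0$ is universal. If also $T/K\to\infty$, then $c$ can be replaced by $\pi\sqrt2-o(1)$.*

**Theorem 4 (Minimax Regret).** *For all $T\ge1$ and $N\ge2$,*

$$V(T,N)\asymp\min\left\{\frac{T}{\log(eT)},\;K+\frac{\sqrt{TK}}{\log(e+K)}\right\}.$$

*Along any sequence with $T,N\to\infty$:*

1. *if $K\ll T/\log^2T$, then $V(T,N)\sim\pi\sqrt{2TK}/\log K$;*
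2. *if $T/\log^2T\ll K\ll T/\log T$, then $V(T,N)\sim K$;*
3. *if $K\gg T/\log T$, then $V(T,N)\sim\pi T/\log T$.*

Both results are proved in Appendix C. In the two transition windows $K\asymp T/\log^2T$ and $K\asymp T/\log T$, we obtain the order of the regret but not its leading constant.

## 6 Embeddings in Other Normed Spaces

Let $X$ be a real Banach space. Define $V_X(T)$ as the supremum over $N$ of the minimax regret when $\ell_t(z)=\langle\psi(z),\varphi_t\rangle$, with unknown $\psi(z)$ in the unit ball of $X$ and $\varphi_t$ in the unit ball of $X^*$.

Recall that $X$ is super-reflexive if and only if it has an equivalent uniformly convex norm (Enflo, 1972). The UMD spaces form a smaller class, which contains the $L_p$ and Schatten spaces for $1<p<\infty$.

**Theorem 5 (General Norms).**

*(i) If $X$ is super-reflexive, then $V_X(T)=o(T)$. Otherwise $V_X(T)=\Theta(T)$.*

*(ii) If $X$ is infinite-dimensional, then $V_X(T)=\Omega(T/\log T)$. If it is also UMD, then $V_X(T)=\Theta(T/\log T)$.*

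*The constants may depend on $X$. The sublinear upper bounds are attained by HALO with $n=\lceil T/\log T\rceil$, which does not depend on $X$.*

The proof is in Appendix D. Super-reflexivity is also the dividing line when the embedding is known (see Srebro et al., 2011), so hiding the embedding changes the rate but not learnability. Related norm-agnostic guarantees for calibration were given by Fishelson et al. (2025).

# APPENDIX

## A Proof of Theorem 1: Regret Bound of *HALO*

**Proof of Lemma 1.** Below, $t$ ranges over $[T]$ and $\tau$ over $\{1-n,\dots,T+n\}$. By definition of $p_t$,

$$W\sum_t\ell_t(p_t)=\sum_t\sum_{\tau<t}h(t-\tau)\,\ell_t(\hat z_\tau).$$

For every $t$, we have $\sum_{\tau>t}h(\tau-t)=W$. Hence, for any $z$, the definition of the leaders gives

$$W\sum_t\ell_t(z)=\sum_\tau\sum_{t<\tau}h(\tau-t)\,\ell_t(z)\ge\sum_\tau\sum_{t<\tau}h(\tau-t)\,\ell_t(\hat z_\tau).$$

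We subtract and use that $h$ is odd:

$$W R_T\le\sum_{t,\tau}h(t-\tau)\,\ell_t(\hat z_\tau)=\sum_t\langle(h*u)_t,\varphi_t\rangle\le\sum_t\|(h*u)_t\|.\qquad\square$$

This proof is valid for any pair of dual norms.

**Proof of Lemma 2.** The Fourier series of $\theta\mapsto\pi-\theta$ on $(0,2\pi)$ is $2\sum_{k\ge1}\sin(k\theta)/k$. Therefore

$$\sum_kh(k)e^{ik\theta}=2i\sum_{k=1}^{n}\Big(1-\frac kn\Big)\frac{\sin k\theta}{k}$$

is $i$ times a Fejér mean of this function. The Fejér kernel is a probability density, so the modulus is at most $\pi$. Parseval's identity gives the claim for scalar sequences. We conclude by summing over an orthonormal basis of the span of $u$. $\square$

**Proof of Theorem 1.** The sequence $u$ has at most $T+2n$ nonzero terms, each of norm at most one. The two lemmas and the Cauchy–Schwarz inequality give

$$WR_T\le\pi\sqrt{T(T+2n)}\le\pi(T+n).$$

For $n=\lceil T/\log T\rceil$, we have $n=o(T)$ and $W\sim\log T$. $\square$

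## B Proof of Theorem 2: Regret Bound of *PRALINE*

**Proof of Lemma 3.**

**Step 1: The nets are small.** Write $d_b(z,z')^2=\sum_t\mu_t(\ell_t(z)-\ell_t(z'))^2$, where $\mu_t\ge0$ and $\sum_t\mu_t\le1$. Let $(g_t)$ be independent standard Gaussian variables, and set $G(z)=\sum_t\sqrt{\mu_t}\,g_t\,\ell_t(z)$. Then $\mathbb E[(G(z)-G(z'))^2]=d_b(z,z')^2$, and the embedding gives

$$\mathbb E\max_zG(z)\le\mathbb E\Big\|\sum_t\sqrt{\mu_t}\,g_t\varphi_t\Big\|\le1.$$

Sudakov's minoration (Ledoux and Talagrand, 1991, Theorem 3.18) states that a centred Gaussian family indexed by $S$, with pairwise $L_2$ distances at least $\delta$, has expected maximum at least $\delta\sqrt{\log|S|/C_0}$ for a universal $C_0$. Hence $\log|S_b|\le C_0/\delta^2$.

**Step 2: Choosing the advice.** Fix $z$. By maximality, each $S_b$ contains a point $j_b$ with $d_b(j_b,z)\le\delta$. The points $j_1,\dots,j_M$ define an advice $a$. The points with $b>M$ serve only in the analysis.

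Let $u_b=\psi(j_b)$ for $1-n\le b\le M+n$, and $u_b=0$ otherwise. For $t\in I_c$, we add and subtract the average over future blocks:

$$o_t^a-\ell_t(z)=\underbrace{\frac1W\langle(h*u)_c,\varphi_t\rangle}_{A_t}+\underbrace{\sum_{b>c}\frac{h(b-c)}W\big(\ell_t(j_b)-\ell_t(z)\big)}_{D_t}.$$

**Step 3: Bounding the two terms.** Each block has at most $B$ rounds, so Lemma 2 gives

$$\sum_tA_t^2\le\frac B{W^2}\sum_c\|(h*u)_c\|^2\le\frac{\pi^2}{W^2}B(M+2n).$$

The weights in $D_t$ sum to one. By Jensen's inequality and an exchange of sums,

$$\sum_tD_t^2\le\sum_b\sum_{c<b}\sum_{t\in I_c}\frac{h(b-c)}W\big(\ell_t(j_b)-\ell_t(z)\big)^2=B\sum_bd_b(j_b,z)^2\le\delta^2B(M+2n).$$

The triangle inequality in $\mathbb R^T$ and the bound $BM\le T+M$ finish the proof. $\square$

**Proof of Lemma 4.** Let $u_j=\psi(z_j)$, and let $\bar u_j$ be the mean of $u_{j+1},\dots,u_q$ for $0\le j<q$. For $1\le j<q$, averaging the assumption over $k>j$ gives $\langle u_j-\bar u_j,\varphi_{t_j}\rangle\ge1+\varepsilon/2$. Thus $\|u_j-\bar u_j\|^2\ge1+\varepsilon$.

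Adding a point $u$ to $k$ points of mean $\bar u$ increases the sum of squared deviations from the mean by $\frac k{k+1}\|u-\bar u\|^2$. Inserting the points in reverse order, we obtain

$$q\ge\sum_{j=1}^q\|u_j-\bar u_0\|^2=\sum_{j=1}^{q-1}\frac{q-j}{q-j+1}\|u_j-\bar u_j\|^2\ge(1+\varepsilon)(q-H_q).$$

Hence $\varepsilon q\le2H_q\le4\sqrt q$. $\square$

We recall the analysis of Prod, in a form that allows pruning.

**Lemma 5 (Prod).** *Let $\beta,Q>0$, $1/\eta=\beta+\sqrt{Q/(2K)}$ and $r_t:\mathcal Z\to(-\infty,\beta]$. Suppose that $w_1\equiv1$ and $0\le w_{t+1}(z)\le w_t(z)(1-\eta r_t(z))$, with equality on the right at $z^*$. Let $p_t$ be proportional to $w_t$. If $\sum_tr_t(z^*)^2\le Q$, then*

$$\sum_tr_t(p_t)-\sum_tr_t(z^*)\le\beta K+\sqrt{2QK}.$$

**Proof.** At round $t$, the total weight is multiplied by at most $1-\eta r_t(p_t)\le e^{-\eta r_t(p_t)}$. So

$$\log w_{T+1}(z^*)\le K-\eta\sum_tr_t(p_t).$$

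For $x\le\eta\beta<1$, we have $\log(1-x)\ge-x-\frac{x^2}{2(1-\eta\beta)}$. So

$$\log w_{T+1}(z^*)\ge-\eta\sum_tr_t(z^*)-\frac{\eta^2Q}{2(1-\eta\beta)}.$$

The difference in the statement is therefore at most $\frac K\eta+\frac Q{2(1/\eta-\beta)}=\beta K+\sqrt{2QK}$. $\square$

**Proof of Theorem 2.** For large $K$ and $T\ge K$, the parameters (1) satisfy the conditions of Lemma 3. Moreover $W\sim\log K$, $M=o(T)$ and $n=o(M)$. Thus, uniformly in $T$,

$$Q=(1+o(1))\frac{\pi^2T}{\log^2K},\qquad\log|\mathcal A|\le\frac{C_0M}{\delta^2}=O\Big(\frac K{\log^3K}\Big).\tag{2}$$

Let $z^*$ be a best output and let $a$ be its advice from Lemma 3. Put $\rho_t(z)=\ell_t(z)-o_t^a\in[-2,2]$, so that $\sum_t\rho_t(z^*)^2\le Q$.

**Case 1: Without pruning.** Since $\beta=2$, we have $r_t^a=\rho_t$. By Lemma 5, copy $a$ has regret at most $2K+\sqrt{2QK}$. The aggregation adds at most $\sqrt{2T\log|\mathcal A|}=O(\sqrt{TK}/\log^{3/2}K)$. With (2), this proves (i).

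**Case 2: With pruning.** We construct a suitable list, starting from $\mathcal Z_1=\mathcal Z$. Call round $t$ *exceptional* if some $z\in\mathcal Z_t$ has $\ell_t(z)>\ell_t(z^*)+1+\varepsilon$. In that case, let $\theta_t$ be the smallest grid point not below $\ell_t(z^*)$, add $(t,\theta_t)$ to the list, and set $\mathcal Z_{t+1}=\{z\in\mathcal Z_t:\ell_t(z)\le\theta_t\}$. Otherwise set $\mathcal Z_{t+1}=\mathcal Z_t$. The output $z^*$ is never removed.

Let $t_1<\dots<t_q$ be the exceptional rounds, and let $z_j\in\mathcal Z_{t_j}$ witness $t_j$. For $k>j$, the output $z_k$ survived round $t_j$, so $\ell_{t_j}(z_k)\le\ell_{t_j}(z^*)+\varepsilon/2$. Lemma 4 gives $q\le16/\varepsilon^2$, and the list is admissible.

Consider the copy with advice $a$ and this list. Its distribution $p_t^a$ is supported on $\mathcal Z_t$. Its truncated losses $r_t=\min(\rho_t,1+2\varepsilon)$ satisfy $r_t\le\rho_t$ and $r_t^2\le\rho_t^2$. Lemma 5 yields

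$$\sum_tr_t(p_t^a)-\sum_t\rho_t(z^*)\le(1+2\varepsilon)K+\sqrt{2QK}.$$

It remains to bound the truncation error $\rho_t-r_t$ on $\mathcal Z_t$. At an exceptional round it is at most $1$. At any other round, $\rho_t(z)\le\rho_t(z^*)+1+\varepsilon$ on $\mathcal Z_t$, so

$$\rho_t(z)-r_t(z)\le(\rho_t(z^*)-\varepsilon)_+\le\frac{\rho_t(z^*)^2}{4\varepsilon}.$$

This copy therefore has regret at most

$$(1+2\varepsilon)K+\sqrt{2QK}+\frac Q{4\varepsilon}+\frac{16}{\varepsilon^2}.$$

There are at most $(8T/\varepsilon)^{16/\varepsilon^2}$ lists, so the aggregation adds at most $\sqrt{2T\log|\mathcal A|}+O_\varepsilon(\sqrt{T\log T})$. With (2), this proves (ii). $\square$

## C Proofs of Theorems 3 and 4: Minimax Regret

**Lemma 6 (Elimination Matrices).** *Give each round a phase $c(t)\in[M]$, and each output an exit phase $d(z)\in[M+1]$ and a type $i(z)\in[g]$. Suppose that*

$$\ell_t(z)=x_t\,\mathbb 1[c(t)<d(z)]+x'_{t,i(z)}\,\mathbb 1[c(t)=d(z)],$$

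*with $|x_t|\le\alpha$ and $|x'_{t,i}|\le\alpha'$. Then*

$$\|L\|_{\max}\le\alpha\gamma_M+\alpha'\sqrt g,\qquad\text{where }\gamma_M=\tfrac1\pi\log M+2.$$

**Proof.** The second summand is the inner product of the basis vector $e_{d(z),i(z)}$ with $\sum_ix'_{t,i}\,e_{c(t),i}$. Its max-norm is at most $\alpha'\sqrt g$.

For the first summand, let $\theta_j=(2j-1)\pi/(M+1)$ for $j\in[M+1]$. For $1\le k\le M$,

$$\cot(\theta/2)\sin(k\theta)=1+2\sum_{r=1}^{k-1}\cos(r\theta)+\cos(k\theta),$$

and $\sum_j\cos(r\theta_j)=0$ for $1\le r\le M$. Hence, for $c,d\in[M+1]$,

$$\operatorname{sgn}(d-c)=\frac1{M+1}\sum_{j=1}^{M+1}\cot(\theta_j/2)\,\sin((d-c)\theta_j).$$

Each $\sin((d-c)\theta_j)$ is the inner product of two unit vectors of $\mathbb R^2$, depending respectively on $d$ and on $c$. We use the symmetry $j\mapsto M+2-j$ and the bound $\cot x\le1/x$ on $(0,\pi/2]$. The sign matrix then has max-norm at most

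$$\frac4\pi\sum_{j\le(M+1)/2}\frac1{2j-1}\le\frac4\pi+\frac2\pi\log M.$$

Since $\mathbb 1[c<d]=\frac12(1+\operatorname{sgn}(d-c)-\mathbb 1[c=d])$, this triangular matrix has max-norm at most $1+\frac2\pi+\frac1\pi\log M\le\gamma_M$. Repeating rows or columns does not increase the max-norm, and multiplying column $t$ by $x_t$ multiplies it by at most $\alpha$. $\square$

**Proof of Theorem 3.** Both adversaries draw $L$ at random, independently of the learner. All outputs are initially active, and eliminated outputs have loss zero. Unused rounds have loss zero. In both cases, every output has nonnegative expected loss given the past. The expected regret is thus at least minus the expected total loss of a surviving output.

**Step 1: The sparse adversary.** Fix a real $k\ge1$ and an integer $M\le T$ with $M/k+\log(k+1)\le K$. Let $\alpha=1/(\gamma_M+k)$.

At each round $t\le M$, choose uniformly $\lceil N_t/(k+1)\rceil$ of the $N_t$ active outputs. They receive loss $k\alpha$ and are eliminated. The other active outputs receive $-\alpha$. Each active output is chosen with probability at least $1/(k+1)$, so its expected loss is nonnegative. Lemma 6, with one round per phase and $g=1$, gives $\|L\|_{\max}\le1$.

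We have $N_{t+1}+k+1\ge\frac k{k+1}(N_t+k+1)$. Therefore

$$N_{M+1}+k+1>Ne^{-M/k}\ge k+1,$$

and some output survives. It follows that $V(T,N)\ge M/(\gamma_M+k)$.

Take $k=\min(T/K,\log^2K)$ and $M=\lfloor k(K-\log(k+1))\rfloor$. Then $M\sim kK$ and $\gamma_M\sim\frac1\pi\log K$, uniformly in $T\ge K$. Since $1/k\le K/T+1/\log^2K$,

$$\frac{\gamma_M+k}M\le(1+o(1))\Big(\frac1K+\frac{\log K}{\pi T}\Big).$$

This is the first bound.

**Step 2: The branching adversary.** Fix an integer $g\ge3$. Let $M=\lfloor K/\log g\rfloor$, $B=\lfloor T/M\rfloor$ and $\alpha=1/(\gamma_M+\sqrt g)$. By monotonicity in $N$, we may take $\mathcal Z=[g]^M$.

There are $M$ phases of $B$ rounds. In phase $c$, the active words are divided into $g$ groups according to their $c$-th letter. At each round, each group receives an independent uniform loss in $\{-\alpha,\alpha\}$. At the end of the phase, only the first group with the smallest total loss stays active.

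We apply Lemma 6, where $x_t$ is the loss of the group that survives the phase and the type of a word is its letter at its exit phase. This gives $\|L\|_{\max}\le1$. Hence

$$V(T,N)\ge\frac M{\gamma_M+\sqrt g}\ \mathbb E\max_{i\le g}\xi_i,$$

where the $\xi_i$ are independent sums of $B$ Rademacher variables.

By Khintchine's inequality, $\mathbb E\max_i\xi_i\ge\frac12\mathbb E|\xi_1-\xi_2|\ge\sqrt B/2$. With $g=3$ and $B\ge T/(2M)$, we obtain the second bound.

If $T/K\to\infty$, then $B\to\infty$ and $MB\sim T$. The central limit theorem and uniform integrability give $\mathbb E\max_i\xi_i\sim\mu_g\sqrt B$, where $\mu_g$ is the expected maximum of $g$ independent standard Gaussian variables. Thus

$$V(T,N)\ge(1-o(1))\,\frac{\pi\mu_g}{\sqrt{\log g}}\,\frac{\sqrt{TK}}{\log K}.$$

This holds for every fixed $g$, and $\mu_g/\sqrt{\log g}\to\sqrt2$ as $g\to\infty$. $\square$

**Proof of Theorem 4.**

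**Step 1: The order of the regret.** Theorem 1 with $n=T+1$ always gives $V=O(T/\log(eT))$. Two outputs with opposite Rademacher losses have max-norm one, so we always have $V\ge\sqrt{T/2}$. Let $K_0$ be a large universal constant.

If $K\le K_0$, the claimed rate is of order $\sqrt T$, and EWA gives the upper bound.

If $K_0<K\le T$, the upper bound follows from Theorems 1 and 2(i). Theorem 3 gives a lower bound of order

$$\min\{K,\,T/\log K\}+\sqrt{TK}/\log K,$$

which is at least a constant times the claimed rate.

If $K>T$, the claimed rate is $T/\log(eT)$. For large $T$, we apply Theorem 3 with $\lfloor e^T\rfloor$ outputs. For bounded $T$, we use $V\ge\sqrt{T/2}$.

**Step 2: The leading constants.** In regime 1, we have $K=o(\sqrt{TK}/\log K)$ and $T/K\to\infty$. Theorem 2(i) then matches the last claim of Theorem 3.

In regime 2, we have $\log K\sim\log T$, and the remainder in Theorem 2(ii) is $o(K)$. Since $\varepsilon$ is arbitrary, $V\le(1+o(1))K$. The first bound of Theorem 3 matches this because $K\log K=o(T)$.

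In regime 3, Theorem 1 gives the upper bound. For the lower bound, we replace $N$ by $\min(N,\lfloor e^T\rfloor)$. Then $\log K\sim\log T$ and $1/K=o(\log T/T)$, and the first bound of Theorem 3 gives $(\pi-o(1))\,T/\log T$. $\square$

## D Proof of Theorem 5: General Norms

**Step 1: Super-reflexive spaces.** Passing to an equivalent norm changes the bound by a constant factor, so we assume that the norm is uniformly convex. Its square is then uniformly convex on the unit ball. That is, for each $\varepsilon\in(0,1)$ there is $\kappa\in(0,1)$ such that, for $\|x\|,\|y\|\le1$,

$$\Big\|\frac{x+y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2-\kappa\,\mathbb 1[\|x-y\|\ge\varepsilon].\tag{3}$$

Extend $(\psi(\hat z_\tau))_{1-n\le\tau\le T+n}$ to a sequence $u$ of period $P=T+2n$. This does not change $(h*u)_t$ for $t\in[T]$. Write $\operatorname{av}$ for the average over a period, and set

$$(A_mu)_t=\frac1m\sum_{k=1}^mu_{t-k},\qquad E_m=\operatorname{av}_t\|(A_mu)_t\|^2,\qquad s_m=\operatorname{av}_t\|(A_mu)_t-(A_mu)_{t+m+1}\|.$$

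For $1\le k<n$, we have $h(k)=\sum_{m=k}^{n-1}\frac1{m(m+1)}$. Lemma 1 therefore gives

$$R_T\le\frac PW\sum_{m=1}^{n-1}\frac{s_m}{m+1}.\tag{4}$$

Call $m$ *bad* if $s_m\ge2\varepsilon$. The distances in $s_m$ are at most $2$, so for bad $m$ a fraction at least $\varepsilon/2$ of them are at least $\varepsilon$. Let $v_t$ be the midpoint of $(A_mu)_t$ and $(A_mu)_{t+m+1}$. By (3),

$$\operatorname{av}_t\|v_t\|^2\le E_m-\kappa\varepsilon/2.$$

The sequence $v$ is an average of shifts of $u$ by at most $m$ steps. Hence $\|(A_{m'}u)_t-(A_{m'}v)_t\|\le2m/m'$. Let $\lambda=16/(\kappa\varepsilon)$. For bad $m$ and $m'\ge\lambda m$, Jensen's inequality gives

$$E_{m'}\le\operatorname{av}_t\|v_t\|^2+\frac{4m}{m'}\le E_m-\frac{\kappa\varepsilon}4.$$

Since $E_m\in[0,1]$, a greedy choice covers the bad integers by at most $1+4/(\kappa\varepsilon)$ intervals of the form $[m,\lambda m)$. Each interval contributes at most $2(1+\log\lambda)$ to the sum in (4). The other integers contribute at most $2\varepsilon W$. Thus $R_T\le P(2\varepsilon+C_\varepsilon/W)$. As $P\sim T$, $W\to\infty$ and $\varepsilon$ is arbitrary, $V_X(T)=o(T)$.

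**Step 2: Other spaces.** Suppose that $X$ is not super-reflexive. By James (1972), there is $\theta>0$ such that, for every $T$, one can find $x_1,\dots,x_{T+1}$ in the unit ball of $X$ and $f_1,\dots,f_{T+1}$ in the unit ball of $X^*$ with $f_c(x_d)=\theta\,\mathbb 1[c\le d]$.

Run the sparse adversary with $k=1$, $M=T$, $\alpha=\theta/3$ and $N\ge2e^T$. Its losses are

$$\ell_t(z)=\alpha\big(\mathbb 1[t\le d(z)]-2\cdot\mathbb 1[t+1\le d(z)]\big)=\tfrac13(f_t-2f_{t+1})(x_{d(z)}).$$

They are admissible, so $V_X(T)\ge\theta T/3$. The upper bound $2T$ is trivial.

**Step 3: Infinite-dimensional spaces.** By Dvoretzky's theorem, every finite-dimensional Hilbert space has a linear embedding $J$ into $X$ with $\frac12\|u\|\le\|Ju\|_X\le\|u\|$. The functional $Ju\mapsto\frac12\langle u,\varphi_t\rangle$ has norm at most one, and it extends to $X$ with the same norm by the Hahn–Banach theorem. Hence $L/2$ is admissible for $X$ whenever $\|L\|_{\max}\le1$. Theorem 4 gives $V_X(T)=\Omega(T/\log T)$.

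**Step 4: UMD spaces.** If $X$ is UMD, convolution with $(1/k)_{k\ne0}$ is bounded on $\ell_2(\mathbb Z;X)$, say by $C_X$ (Berkson et al., 1986). Let $\nu$ be the probability measure given by the Fejér kernel, so that $(1-|k|/n)_+=\int\cos(k\theta)\,d\nu(\theta)$. For $t\ne\tau$,

$$h(t-\tau)=\int\frac{\cos(t\theta)\cos(\tau\theta)+\sin(t\theta)\sin(\tau\theta)}{t-\tau}\,d\nu(\theta).$$

Multiplication by a scalar sequence bounded by one is a contraction of $\ell_2(\mathbb Z;X)$. So Lemma 2 holds in $X$ with $2C_X$ in place of $\pi$. The proof of Theorem 1 then gives $R_T\le2C_X(T+n)/W=O(T/\log T)$. $\square$
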